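# Lower bounds on the size of stability conditions for systems under aperiodic sampling: model- and data-based tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** For discrete-time systems under aperiodic sampling, gain and passivity multipliers give stability conditions whose size is independent of the bound $\bar h$ on the sampling intervals. Clock-based conditions are less conservative, but grow linearly in $\bar h$. We show that this growth is essentially necessary for data-based linear matrix inequalities that are jointly affine in their decision variables and in the usual data matrix, or in its inverse. For every $\varepsilon>0$ and all large $\bar h$, there is a multi-input state feedback on at most $\bar h^{\varepsilon}$ states with the following property. Every sound condition of this type with fewer than $\bar h^{1-\varepsilon}$ matrix entries fails to certify $\bar h$ on data sets for which the clock-based condition certifies arbitrarily large bounds. For known models, we show that no condition of bounded size and degree has bounded conservatism, even with five states. Under the strong exponential time hypothesis, we also obtain an almost linear lower bound in $\bar h$ on the running time of arbitrary algorithms.

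## I. Introduction

Packet losses and irregular scheduling are commonly modeled by sampling intervals that vary arbitrarily below a bound $\bar h$ [3]. The largest bound under which the loop stays stable is the maximum sampling interval (MSI). In discrete time, $\bar h$ counts base periods and can be large, so it matters how a stability condition scales with it.

The input/output approach represents sampling by a delay operator, which is then described by integral quadratic constraints (IQCs). It was developed in continuous time in [4]–[7]. Wildhagen et al. transferred it to discrete time and noisy data [2]. In [1], Wildhagen, Berberich, Hirche and Allgöwer improved it by determining the gain of the operator and adding a passivity multiplier. Their linear matrix inequalities (LMIs) depend on $\bar h$ only through one scalar. In contrast, switched-system conditions [8] and clock-based conditions [9], [10] contain at least one LMI per admissible interval. The cost of the clock is one motivation for the dynamic IQCs of Holicki and Scherer [10]. One may therefore hope that further multipliers would bring the conditions of [1] within a fixed factor of the clock-based estimate, at a size that grows slowly with $\bar h$.

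This paper shows that no choice of multipliers achieves this. We prove three lower bounds, all for multi-input systems.

1. A sound model-based condition of bounded size and degree rejects, for all large $\bar h$, a five-state system whose MSI is infinite (Theorem 1).
2. Under the strong exponential time hypothesis (SETH), no algorithm distinguishes an infinite MSI from one below $\bar h$ in time $\bar h^{1-\varepsilon}$ times a polynomial in the length of the model (Theorem 2).
3. Our main result is unconditional. Consider data-based LMIs that are jointly affine in their variables and in the data matrix, or its inverse. To approximate the clock-based estimate within any factor, they need $\bar h^{1-\varepsilon}$ matrix entries, already for systems with at most $\bar h^\varepsilon$ states (Theorem 3). The clock-based condition has $O(n^2\bar h)$ entries for $n$ states and inputs, so the exponent one is optimal.

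To our knowledge, these are the first lower bounds on how such conditions must grow with $\bar h$. Hardness results for general switched systems [11] allow unrelated modes, whereas here all $\bar h$ modes come from one plant and one controller.

Several of our tools are borrowed. Encoding constraints in a linear recurrence through coprime periods is a known device; see Blondel and Portier [12]. The passage from LMIs to positive semidefinite factorizations is standard [13]. Our factorization bound adapts the method of Lee, Raghavendra and Steurer [14], with a parity construction in the style of Grigoriev and Schoenebeck [17], [18]. Exponential bounds for combinatorial problems appear in [15] for fixed block size and, recently, in [16]. Here we need a polynomial bound with the exact exponent for every block structure. Since [14, Theorem 1.8] leaves a factor of two in the exponent, we prove the required estimate in full.

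Section II defines the conditions under study. Section III constructs the systems and data, Section IV derives the lower bounds, and Section V gives an example. The longer proofs are collected in the Appendix.

*Notation:* We put $[N]=\{1,\dots,N\}$. The Euclidean norm is $|x|$, and $|x|_\Lambda^2=x^\top\Lambda x$. The Frobenius norm is $\|\cdot\|_F$. A superscript $+$ denotes the value at the next time step, and $\mathbb E$ is the uniform average over a finite set.

## II. Setup and Problem Statement

We study the closed loop

$$x(t+1)=Ax(t)+BKx(t_l),\qquad t_l\le t<t_{l+1},\tag{1}$$

with $n$ states, $m$ inputs, $t_0=0$ and $t_{l+1}-t_l\in[\bar h]$. It is *stable at $\bar h$* if it is asymptotically stable for every such sampling sequence. It is *quadratically stable for all intervals* if one positive definite quadratic function decreases strictly over a sampling interval of any length $h\in\mathbb N$. In that case the MSI is infinite.

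The data-based setting is that of [1]. A *data set* consists of a finite trajectory of $x^+=Ax+Bu+B_dd$, the matrix $B_d$, and a quadratic disturbance bound with weights $Q_d\prec0$, $S_d$, $R_d$. Let $Z$ have the columns $z(t)=(x(t),u(t))$, and let $X^+$ have the columns $x(t+1)$. The *data matrix* is

$$P_{AB}=\begin{bmatrix}-Z&0\\X^+&B_d\end{bmatrix}\begin{bmatrix}Q_d&S_d\\S_d^\top&R_d\end{bmatrix}\begin{bmatrix}-Z&0\\X^+&B_d\end{bmatrix}^\top .$$

All data sets are required to satisfy Assumptions 1–3 of [1]. That is, the disturbance obeys the bound, $B_d$ has full column rank $n_d$, and $P_{AB}$ is invertible with $n_d$ positive eigenvalues. Define

$$q(z,w)=-\begin{bmatrix}-z\\w\end{bmatrix}^\top P_{AB}^{-1}\begin{bmatrix}-z\\w\end{bmatrix}.$$

By [1, Section IV-B], a model $M=[A\;\,B]$ is consistent with the data if and only if $[M\;\,I]P_{AB}[M\;\,I]^\top\succeq0$. Equivalently, $q(z,Mz)\ge0$ for all $z$.

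**Definition 1.** Fix $K$ and $\bar h$. An *affine test* is a finite system of strict or nonstrict LMIs, of orders $d_1,d_2,\dots$, that are jointly affine in a decision vector $\xi$ and in either $P_{AB}$ (*direct form*) or $P_{AB}^{-1}$ (*inverse form*). Its coefficients may depend arbitrarily on $K$ and $\bar h$. Its *size* is $\sum_jd_j^2$. It *accepts* a data set if it is feasible in $\xi$. It is *sound* if acceptance implies that every consistent model is stable at $\bar h$.

Theorem 2 of [1] is an affine test in inverse form, of size $12n^2$. It remains affine if its multipliers are replaced by any LMI-described family of static or dynamic multipliers with a fixed filter. Theorem 11 of [2], with a single quadratic disturbance bound, is an affine test in direct form after its scalar multiplier is normalized to one.

Our benchmark is the following data-based version of the clock-based conditions in [9], [10]. The *clock-based test at $\bar h$* asks for quadratic forms $V(x)\succ0$ and $W_1(x,u),\dots,W_{\bar h}(x,u)$ such that, with $W_0(x,u)=V(x)$,

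$$W_{j-1}(w,u)+q((x,u),w)<W_j(x,u),\qquad W_j(x,Kx)<V(x)\tag{2}$$

for $j\in[\bar h]$ and all nonzero arguments. This is an affine test in inverse form. For $m=n$ its size is at most $11n^2\bar h$.

**Lemma 1.** *For given $V\succ0$, the inequalities (2) are feasible if and only if the forms*

$$\Psi_h(x_0,\dots,x_h)=V(x_h)-V(x_0)+\sum_{t=0}^{h-1}q((x_t,Kx_0),x_{t+1})$$

*are negative definite for all $h\in[\bar h]$.*

This is the usual equivalence of clocks and lifting (cf. [10, Theorem 2.5]); Appendix A contains a proof. It shows that the clock-based test is sound. It also shows that this test accepts whenever [1, Theorem 2] does: sum that LMI over one sampling interval and apply the IQC.

We ask how small a sound affine test at $\bar h$ can be if it only has to accept the data sets that pass the clock-based test at a much larger bound $\bar g$.

## III. Construction of hard instances

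### A. Main Idea

We build a plant whose stability is decided by the sign of an oscillating sequence $F(h)$. A few short cycles with coprime periods then produce a sequence that runs through all assignments of a constraint system as $h$ increases. A stability certificate must rule out every one of them.

Let $\rho\in(0,1)$, let $R$ be orthogonal, and put $\Theta=\operatorname{diag}(\rho^2,\rho R)$. Let $\Lambda=\operatorname{diag}(\Lambda_0,\Lambda_1)\succ0$ satisfy $\Lambda_1R=R\Lambda_1$. Let $b=(b_0,b_1)$ and $c=\Lambda b=(c_0,c_1)$ satisfy

$$c_0b_0=\tfrac25,\qquad c_1^\top b_1=\tfrac1{10},$$

and define

$$F(h)=c_1^\top R^hb_1 .$$

The state is $x=(\zeta,\eta)$ with scalar $\zeta$. The input is $u=(u_\zeta,u_\eta)$, and the controller is $Kx=(\zeta,\eta-b\zeta)$. For $a\in[-1,1]$, the plant is

$$\zeta^+=a\zeta+(1-a)v,\qquad v=\tfrac23u_\zeta+c^\top u_\eta,\tag{3a}$$

$$\eta^+=\Theta\eta+(I-\Theta)\big(bu_\zeta+\tfrac12u_\eta\big).\tag{3b}$$

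Replacing $(b,c,\Lambda)$ by $(c,b,\Lambda^{-1})$ preserves all these requirements and leaves $F$ unchanged. We call the result the *swapped plant*.

### B. Stability Properties of the Plant

Put $V(x)=\frac13\zeta^2+|\eta-b\zeta|_\Lambda^2$.

**Lemma 2.** *Let $h\in\mathbb N$.*

*(i) Suppose $F(h)\ge0$. There is a negative definite quadratic form $\Gamma_h$ such that*

$$V(x_h)-V(x_0)+(\zeta_0-v)^2-(\zeta_h-v)^2=\Gamma_h(\zeta_h-\zeta_0,u_\eta)\tag{4}$$

*for every sequence $x_0,\dots,x_h$ that obeys (3b) with $u=Kx_0$, whatever its $\zeta$-component. If $|a|<1$, then $V$ decreases strictly over a sampling interval of length $h$.*

*(ii) Suppose that $h$ is odd, $F(h)\le-\rho^h$, and $a\le-1+\rho^{2h}/(5h)$. Then the loop is unstable under the constant sampling interval $h$.*

The proof is given in Appendix B. Part (i) uses the completion of squares behind the passivity property in [1, Lemma 1]. Identity (4) does not involve $a$, which will allow the data to leave this pole almost undetermined.

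### C. Encoding Constraints in the Sampling Interval

Fix $k$ and a nonempty family $\mathcal T$ of nonempty subsets of $[k]$. A *constraint system* consists of functions $\phi_T:[N]^T\to\{0,1\}$ for $T\in\mathcal T$. The number of constraints violated by $s\in[N]^k$ is $\phi(s)=\sum_T\phi_T(s_T)$. The system is *unsatisfiable* if $\phi\ge1$ everywhere.

For $N$ large in terms of $k$, choose distinct primes $p_1,\dots,p_k\in(2N,4N]$ and set

$$p_T=\prod_{i\in T}p_i,\qquad J=\sum_{T\in\mathcal T}p_T,\qquad H=\prod_{i=1}^kp_i,$$

$$L=\lceil\log_2(20J)\rceil,\qquad\rho=\frac H{H+L},\qquad\alpha=\frac{3^{-6L}}{15H}.$$

For large $N$ we have $L\le H$, and hence $3^{-L}\le\rho^H\le2^{-L}$.

Let $\mathcal B$ be the set of tuples $f=(f_T)$ of even functions $f_T:\mathbb Z/p_T\mathbb Z\to\mathbb R$ with $f_T(0)=p_T$ and $|f_T(j)|\le1$ for $j\ne0$. Within its affine hull, $\mathcal B$ is a box given by at most $2J$ inequalities.

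Each $f\in\mathcal B$ defines a plant (3). Let $R$ be the direct sum of the cyclic shifts of orders $p_T$. Let $b_1$ consist of the unit vectors with index $0$ in these blocks. Put $b_0=1$, $\Lambda_0=\frac25$, and

$$\Lambda_1=\frac1{10J}\bigoplus_{T}\big(f_T(i-j)\big)_{i,j}.$$

The blocks of $\Lambda_1$ are symmetric, circulant and strictly diagonally dominant. Thus $\Lambda_1\succ0$ commutes with $R$, and

$$c=\Big(\frac25,\frac f{10J}\Big),\qquad |c|^2\le\frac15,\qquad F(h)=\frac1{10J}\sum_Tf_T(h).\tag{5}$$

The plant has $J+2$ states, and $b$, $\Theta$ and $K$ do not depend on $f$.

For $s\in[N]^k$, the Chinese remainder theorem gives an odd $h(s)\in[H,3H)$ with $h(s)\equiv s_i\pmod{p_i}$ for all $i$. Define the affine function

$$\ell_s(f)=\tfrac12+\sum_Tf_T(h(s)).$$

**Lemma 3.** *(i) If $f\in\mathcal B$, $\ell_s(f)\le0$ and $a=-1+\alpha$, then both (3) and the swapped plant are unstable under the constant sampling interval $h(s)$.*

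*(ii) For every constraint system there is $f^\phi\in\mathcal B$ with $\ell_s(f^\phi)=\phi(s)-\frac12$ for all $s$. If the system is unsatisfiable, then $f^\phi$ has $F(h)\ge0$ for all $h$.*

*Proof.* (i) By (5), $F(h(s))\le-1/(20J)\le-\rho^{h(s)}$. Also $\alpha\le\rho^{2h(s)}/(5h(s))$. Lemma 2(ii) applies.

(ii) Let $\pi_i(j)$ be the element of $[N]$ congruent to $\pm j$ modulo $p_i$, or $1$ if there is none. It is unique because $p_i>2N$. For $j\neq0$ put

$$f^\phi_T(j)=\phi_T\big((\pi_i(j))_{i\in T}\big)-1/|\mathcal T| .$$

Then $\sum_Tf^\phi_T(h)\ge\phi(\pi_1(h),\dots,\pi_k(h))-1$, with equality if no $p_T$ divides $h$. Equality holds at $h=h(s)$, where $\pi_i(h)=s_i$. ∎

The next lemma turns these plants into data sets that depend affinely on $f$.

**Lemma 4.** *Choose the direct or the inverse form. There are $n=m\le2J+3$ and $K\in\{0,\pm1\}^{n\times n}$ with the following property. For every $\bar g\in\mathbb N$ and every finite set $\mathcal B_0\subset\mathcal B$ whose elements have $F\ge0$, there are data sets $\mathcal D_f$, $f\in\mathcal B$, such that:*

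*(a) the data matrix, or its inverse in the inverse form, is affine in $f$;*

*(b) if all models consistent with $\mathcal D_f$ are stable at $3H$, then $\ell_s(f)>0$ for all $s$;*

*(c) for $f\in\mathcal B_0$, the clock-based test at $\bar g$ accepts $\mathcal D_f$.*

The two constructions are in Appendix C. Finally, we need constraint systems that no small LMI can refute simultaneously.

**Lemma 5.** *Let $k\ge4$, and let $\mathcal T$ consist of all three-element subsets of $[k]$. There is $c_k'>0$ such that, for all large $N$, some finite family $(\phi^\tau)_\tau$ of unsatisfiable constraint systems has the following property. If*

$$\phi^\tau(s)-\tfrac12=\sum_j\operatorname{tr}\big(\mathsf P_j(s)\mathsf Q_j(\tau)\big)\quad\text{for all }s,\tau,\tag{6}$$

*with positive semidefinite $\mathsf P_j(s),\mathsf Q_j(\tau)$ of order $d_j$, then $\sum_jd_j^2\ge c_k'N^k/(\log N)^{2k}$.*

This is proved in Appendix D.

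## IV. Lower bounds

### A. Model-based

A model-based test has *format $D$* if it asks for $\xi\in\mathbb R^D$ satisfying at most $D$ strict or nonstrict matrix inequalities of order at most $D$, whose entries are polynomials of degree at most $D$ in $(A,B,K,\xi)$. The coefficients may depend arbitrarily on $\bar h$, and convexity is not required. The test is sound if acceptance implies stability at $\bar h$. In fixed dimension, [1, Theorem 1] has a format independent of $\bar h$.

**Theorem 1.** *For every $D$ there is $h_0$ such that, for each $\bar h\ge h_0$, every sound test of format $D$ for $n=m=5$ rejects a system that is quadratically stable for all intervals.*

*Proof.* Let $Q\ge3$ be odd and $\gamma=\cos(\pi/Q)$. In (3), let $R=\operatorname{diag}(1,R_\theta)$, where $R_\theta$ is the planar rotation by $\theta\in[0,\pi]$. Choose $b=(1,1,1,0)$, $\Lambda_0=\frac25$, and

$$\Lambda_1=\frac{\operatorname{diag}(\gamma,1,1)}{10(1+\gamma)},\qquad\rho^Q=\frac{1-\gamma}{10(1+\gamma)},\qquad a=-1+\frac{\rho^{2Q}}{5Q}.$$

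Then $F(h)=(\gamma+\cos h\theta)/(10(1+\gamma))$. Consider $\theta=j\pi/Q$ for $0\le j\le Q$.

If $j$ is even, then $h\theta$ has distance at least $\pi/Q$ from every odd multiple of $\pi$. Hence $F\ge0$, and the system is quadratically stable for all intervals by Lemma 2(i). If $j$ is odd, then $F(Q)=-\rho^Q$. By Lemma 2(ii), a sound test at $\bar h\ge Q$ rejects the system.

If the test accepted all even $j$, the set of accepted angles would have at least $(Q+1)/2$ connected components. The feasible tuples $(\cos\theta,\sin\theta,\xi)$, however, are described through principal minors by polynomial conditions whose number and degrees are bounded in terms of $D$. Such a subset of $\mathbb R^{D+2}$ has at most $C(D)$ components, whatever the coefficients [19, Chapter 7]. The same bound holds for its projection to $\theta$. Take $h_0=Q>2C(D)$. ∎

SETH [20] asserts that for every $\varepsilon>0$ there is $\kappa$ such that satisfiability of $\kappa$-CNF formulas in $r$ variables cannot be decided in time $O(2^{(1-\varepsilon)r})$.

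**Theorem 2.** *Assume SETH, and let $\varepsilon\in(0,1)$ and $C\ge1$. No algorithm, given $\bar h$ and rational $(A,B,K)$ of bit length $\mathcal L$, distinguishes the following cases in time $O(\bar h^{1-\varepsilon}\mathcal L^C)$:*

- *the loop is quadratically stable for all intervals;*
- *the loop is unstable under some constant sampling interval $h\le\bar h$.*

*Proof.* Fix $\kappa$ and an integer $k\ge6\kappa C/\varepsilon$. Split the $r$ variables of a $\kappa$-CNF formula into $k$ equal groups, adding dummy variables if necessary. Identify the assignments of one group with $[N]$, where $N=2^{\lceil r/k\rceil}$. Let $\mathcal T$ consist of all $\kappa$-element subsets of $[k]$. Let $\phi_T$ indicate that some clause whose variables lie in the groups of $T$ is violated.

Form (3) with $f=f^\phi$ and $a=-1+\alpha$, and put $\bar h=3H=O(N^k)$. By Lemmas 2 and 3, unsatisfiable formulas give the first case and satisfiable formulas give the second.

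The matrices have order $O(N^\kappa)$ and rational entries of $O(\log N)$ bits, and they can be written down in time $O(N^{3\kappa})$. The supposed algorithm would therefore decide satisfiability in time

$$O\big(N^{k(1-\varepsilon)+3\kappa C}\big)=O\big(2^{(1-\varepsilon/2)r}\big)$$

for every $\kappa$, contradicting SETH. ∎

### B. Data-driven

For affine tests, an almost linear bound holds without any complexity hypothesis.

**Theorem 3.** *For every integer $k\ge4$ there is $c_k>0$ such that the following holds for either form of affine test. For all sufficiently large $\bar h$, there are*

$$n=m\le k^3\,\bar h^{3/k}\qquad\text{and}\qquad K\in\{0,\pm1\}^{n\times n}$$

*such that, for every $\bar g\ge\bar h$, every sound affine test of that form for $(K,\bar h)$ with size less than*

$$c_k\,\frac{\bar h}{(\log\bar h)^{2k}}$$

*rejects a data set that the clock-based test accepts at $\bar g$.*

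*Proof.* Put $N=\lfloor\frac14(\bar h/3)^{1/k}\rfloor$, and take $\mathcal T$ and $\phi^\tau$ from Lemma 5. Then $3H\le\bar h$ and $J\le\binom k3\bar h^{3/k}$. Let $\mathcal B_0$ consist of the tuples $f^{\phi^\tau}$. By Lemma 3(ii), Lemma 4 applies, and it gives $n\le2J+3\le k^3\bar h^{3/k}$.

Suppose that a sound affine test of size $S$ accepts every data set that passes the clock-based test at $\bar g$. Let

$$\mathcal F=\{y=(f,\xi): f\in\mathcal B,\ \xi\text{ is feasible for }\mathcal D_f\}.$$

By Lemma 4(a), this convex set is described by strict or nonstrict LMIs $L_j(y)$ of total size at most $S+2J$. By soundness and Lemma 4(b), every $\ell_s$ is positive on $\mathcal F$. By Lemma 4(c), $\mathcal F$ contains a point $y_\tau=(f^{\phi^\tau},\xi_\tau)$ for each $\tau$.

We now derive a factorization in the standard way [13]. Take $y_0$ in the relative interior of $\mathcal F$. If $L_j(y_0)e=0$, the nonnegative affine function $e^\top L_j(y)e$ vanishes at $y_0$, and hence on all of $\mathcal F$. Thus $L_j(y)e=0$ on the affine hull of $\mathcal F$.

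Restrict each $L_j$ to the orthogonal complement of $\ker L_j(y_0)$. On the affine hull, the restricted nonstrict LMIs hold strictly at $y_0$. Their solution set is the closure of $\mathcal F$, since the open segment from $y_0$ to any solution lies in $\mathcal F$. Semidefinite duality therefore gives $\mathsf P_j(s)\succeq0$ and $p(s)\ge0$ with

$$\ell_s(f)=p(s)+\sum_j\operatorname{tr}\big(\mathsf P_j(s)L_j(y)\big),\qquad y\in\mathcal F .$$

At $y=y_\tau$, the left side is $\phi^\tau(s)-\frac12$. This is a factorization (6), with one additional scalar block for $p(s)$. Lemma 5 yields

$$S+2J+1\ge c_k'N^k/(\log N)^{2k}.$$

Since $J=O(N^3)$, $k\ge4$, and $N^k$ is within a constant factor of $\bar h$, the claim follows. ∎

**Corollary 1.** *Consider sound affine tests of one form, given for all $(K,\bar h)$, whose size is $O((n+m)^C\bar h^{1-\varepsilon})$ for some $C,\varepsilon>0$. Let $g:\mathbb N\to\mathbb N$ be any function with $g(h)\ge h$. For all large $\bar h$, there are a controller and a data set that these tests reject at $\bar h$ and that the clock-based test accepts at $g(\bar h)$.*

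*Proof.* Apply Theorem 3 with $k>\max\{3,3C/\varepsilon\}$. ∎

**Remark 1.** Corollary 1 is false for $\varepsilon=0$, because the clock-based test is itself sound and affine. Its linear growth is thus optimal in the exponent, even if an arbitrary loss in the MSI estimate is tolerated. In particular, multiplier families of size polynomial in $n$, $m$ and $\log\bar h$ cannot close the gap between [1, Theorem 2] and the clock-based test.

**Remark 2.** Theorem 3 is a worst-case statement. The state dimension grows with $\bar h$, although as an arbitrarily small power. The data sets have small stability margins and use a general weight $Q_d$, as permitted in [1]. The theorem does not cover tests that multiply the data matrix by several independent decision variables, or that process the raw trajectory in other ways.

## V. Example

Take $Q=3$ in the proof of Theorem 1. Then

$$b=(1,1,1,0),\qquad c=\big(\tfrac25,\tfrac1{30},\tfrac1{15},0\big),\qquad\rho=30^{-1/3},\qquad a=-1+\tfrac1{13500},$$

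and $F(h)=(1+2\cos h\theta)/30$. For $\theta=\pi/3$, sampling every third step is destabilizing. For $\theta=2\pi/3$, the MSI is infinite.

For the latter system, [1, Theorem 1] certifies at most $\bar h=6$. To see this, solve $KBu=-\lambda u$ with $u_\zeta=1$ and $\lambda>0$. One finds that $-\lambda$ is an eigenvalue of $BK$ if

$$\frac\lambda{1-a}+2\lambda\,c^\top\big((1+2\lambda)I-\Theta\big)^{-1}b=\frac13 .$$

Since $\rho<\frac13$, the left side at $\lambda=\frac14$ is at most $0.126+0.144+0.043<\frac13$. It tends to infinity with $\lambda$, so there is a solution $\lambda>\frac14$.

Evaluate the LMI of [1, Theorem 1] at $x=0$ and a corresponding eigenvector $e$. The input of the delay operator is then $y=\lambda e$. In the notation of [1], the quadratic form is at least $(\lambda^2\lambda_{\max}(E_{\bar h})-1)\,e^\top\mathcal Xe$. The vector $(0,1,\dots,6)$ has Rayleigh quotient $17$ for $E_7$. Hence the form is positive, and the LMI is infeasible, for every $\bar h\ge7$.

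## Appendix

### A. Proof of Lemma 1

Summing (2) along $x_0,\dots,x_h$, with $j=h,\dots,1$, gives $\Psi_h\prec0$.

Conversely, let $\hat q=q+\epsilon(|z|^2+|w|^2)$, with $\epsilon>0$ so small that all $\Psi_h$ remain negative definite when formed with $\hat q$. Define

$$W_j(x_0,u)=\max_{x_1,\dots,x_j}\Big[V(x_j)+\sum_{t<j}\hat q((x_t,u),x_{t+1})\Big].$$

Setting $x_0=0$ and $u=0$ shows that the bracket is strictly concave in $(x_1,\dots,x_j)$. Hence $W_j$ is a quadratic form. The recursion $W_j(x,u)=\max_w[W_{j-1}(w,u)+\hat q((x,u),w)]$ gives the first inequality in (2). Negativity of the perturbed $\Psi_j$ gives the second. ∎

### B. Proof of Lemma 2

Put $G=\frac12(I+\Theta^h)$ and $\delta=\zeta_h-\zeta_0$. Since $\eta_0=bu_\zeta+u_\eta$, equation (3b) gives

$$\eta_h-b\zeta_h=Gu_\eta-b\delta.\tag{7}$$

Diagonalize the commuting normal matrices $R$ and $\Lambda_1$ in a common unitary basis. Let $z_0=\rho^{2h}$, and let $z_1,z_2,\dots$ be the eigenvalues of $\rho^hR^h$. Let $\beta_j\ge0$ be the contribution of the corresponding coordinate to $b^\top\Lambda b$. Then $|z_j|=\rho^h$ for $j\ge1$, and

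$$\beta_0=\tfrac25,\qquad\sum_{j\ge1}\beta_j=\tfrac1{10},\qquad\sum_{j\ge1}\beta_j\operatorname{Re}z_j=\rho^hF(h).$$

*(i)* From $2\zeta_0\delta=\zeta_h^2-\zeta_0^2-\delta^2$ we obtain

$$(\zeta_0-v)^2-(\zeta_h-v)^2=-\tfrac13(\zeta_h^2-\zeta_0^2)-\tfrac23\delta^2+2\delta c^\top u_\eta .$$

Together with (7) and $b^\top\Lambda b=\frac12$, this gives (4) with

$$\begin{aligned}\Gamma_h(\delta,u_\eta)&=|Gu_\eta-b\delta|_\Lambda^2-|u_\eta|_\Lambda^2-\tfrac23\delta^2+2\delta c^\top u_\eta\\&=-\tfrac16\delta^2+2\delta\,b^\top\Lambda(I-G)u_\eta-u_\eta^\top\Lambda(I-G^\top G)u_\eta .\end{aligned}$$

The matrix $G$ is a strict contraction. By a Schur complement, $\Gamma_h\prec0$ if and only if

$$\sum_{j\ge0}\beta_j\psi(z_j)<\tfrac16,\qquad\text{where}\quad\psi(z)=\frac{|1-z|^2}{4-|1+z|^2}.$$

For $r=\operatorname{Re}z$ and $\sigma=|z|^2<1$, we have

$$\psi(z)-\tfrac13+\tfrac49r=\frac{12\sigma-8r^2-4r\sigma}{9(3-2r-\sigma)}\le\frac{4\sigma(1-r)(3+2r)}{18(1-r)}\le\tfrac{10}9\sigma .$$

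Here we used $r^2\ge\sigma r^2$ and $3-2r-\sigma\ge2(1-r)$. For the real eigenvalue, $\psi(z_0)=(1-z_0)/(3+z_0)\le(1-z_0)/3$. Therefore

$$\sum_j\beta_j\psi(z_j)\le\tfrac16-\tfrac49\rho^hF(h)-\tfrac1{45}\rho^{2h}<\tfrac16 .$$

Along (3a) we have $\zeta_h-v=a^h(\zeta_0-v)$, so

$$V(x_h)-V(x_0)=\Gamma_h(\delta,u_\eta)-(1-a^{2h})(\zeta_0-v)^2 .$$

For $|a|<1$, this is negative unless $u_\eta=0$ and $\zeta_0=v=\frac23\zeta_0$, that is, unless $x_0=0$.

*(ii)* For $\mu\le-1$, define the continuous real function

$$\varphi(\mu)=\frac1{3(1-\mu)}+c^\top(G-\mu I)^{-1}b .$$

It tends to $0$ as $\mu\to-\infty$, and $\varphi(-1)=\frac16+\sum_j\beta_j\operatorname{Re}\frac2{3+z_j}$. In the identity

$$\frac2{3+z}=\frac23-\frac29z+\frac{2z^2}{9(3+z)},$$

the last term is nonnegative at $z_0$ and has modulus at most $\rho^{2h}/9$ at the other $z_j$. Hence

$$\varphi(-1)\ge\tfrac12-\tfrac29\rho^hF(h)-\tfrac1{10}\rho^{2h}>\tfrac12+\tfrac1{10}\rho^{2h}.$$

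Since $h$ is odd, Bernoulli's inequality gives $1-a^h\ge2-\rho^{2h}/5$. Thus $0<(1-a^h)^{-1}\le\frac12+\frac1{10}\rho^{2h}$, and there is $\mu<-1$ with $\varphi(\mu)=(1-a^h)^{-1}$.

Choose $x_0$ with $\zeta_0=1/(\mu-1)$ and $u_\eta=(G-\mu I)^{-1}b$. Then $v-\zeta_0=\varphi(\mu)$, so $\delta=(1-a^h)(v-\zeta_0)=1$. It follows that $\zeta_h=\mu\zeta_0$ and, by (7), that $\eta_h-b\zeta_h=\mu u_\eta$. Hence $x_h=\mu x_0$ with $|\mu|>1$. ∎

### C. Proof of Lemma 4

*Realizing an ellipsoid by data.* Let $M_0=[A_0\;\,B_0]$ with $B_0$ square and invertible, and let $\Xi\succ0$ and $R_d\succ0$. Steer this model, without disturbance, through the states $0,e_1,0,e_2,\dots,0,e_n,0$. The pairs $(x,x^+)$ form a basis of $\mathbb R^{2n}$, so $Z$ is invertible. Take $B_d=I$, $S_d=0$ and $Q_d=-(Z^\top\Xi Z)^{-1}$. Then

$$P_{AB}=\begin{bmatrix}-I&0\\M_0&I\end{bmatrix}\begin{bmatrix}-\Xi^{-1}&0\\0&R_d\end{bmatrix}\begin{bmatrix}-I&0\\M_0&I\end{bmatrix}^\top=\begin{bmatrix}-\Xi^{-1}&\Xi^{-1}M_0^\top\\M_0\Xi^{-1}&R_d-M_0\Xi^{-1}M_0^\top\end{bmatrix}.\tag{8}$$

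The assumptions on data sets hold. The outer factor in (8) is its own inverse, so

$$q(z,w)=z^\top\Xi z-d^\top R_d^{-1}d,\qquad d=w-M_0z .$$

A model $M$ is consistent if and only if $(M-M_0)\Xi^{-1}(M-M_0)^\top\preceq R_d$. It remains to specify $M_0$, $\Xi$ and $R_d$.

*Choice of small parameters.* Both constructions use $0<\nu\le\alpha/2$ and $\nu'>0$, independent of $f$. In both,

$$q\le q_0+\nu'|z|^2-|d_\eta|^2/\nu',$$

where $d_\eta$ is the $\eta$-component of $d$, and $q_0$ and $d_\eta$ do not depend on $\nu'$. Let $\Psi_h^0$ denote $\Psi_h$ formed with $q_0$. For fixed $f\in\mathcal B_0$ and $h$, we will show that $\Psi^0_h$ is negative definite on the sequences with $d_\eta\equiv0$, for all small $\nu$. Finsler's lemma then gives $\Psi_h\prec0$ for all small $\nu'$. There are finitely many pairs $(f,h)\in\mathcal B_0\times[\bar g]$, so one choice of $\nu$, and then of $\nu'$, serves all of them. Lemma 1 then gives (c).

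*Inverse form.* Let $M(a)$ be the model (3), with the controller and the function $V$ of Section III. Put $M_0=M(0)$. If $B_0u=0$, then $u_\eta=-2bu_\zeta$ and $0=v=-\frac13u_\zeta$, so $B_0$ is invertible. Set $R_d=\operatorname{diag}(1,\nu'I)$ and

$$z^\top\Xi z=(\zeta-v)^2+\nu\big(|u_\eta|^2-(\zeta-\tfrac23u_\zeta)^2\big)+\nu'|z|^2 .$$

By (5), $(\zeta-\frac23u_\zeta)^2\le2(\zeta-v)^2+|u_\eta|^2$. Hence $z^\top\Xi z\ge(1-2\nu)(\zeta-v)^2+\nu'|z|^2$, and $\Xi\succ0$. Moreover, $q=q_0+\nu'|z|^2-|d_\eta|^2/\nu'$ with

$$q_0=(\zeta-v)^2-(\zeta^+-v)^2+\nu\big(|u_\eta|^2-(\zeta-\tfrac23u_\zeta)^2\big),$$

where $w=(\zeta^+,\eta^+)$. The tuple $f$ enters $q$ only through $v$, and $v^2$ cancels. This proves (a).

Next, $q(z,M(a)z)\ge(1-2\nu-a^2)(\zeta-v)^2$. So $M(-1+\alpha)$ is consistent, and Lemma 3(i) gives (b).

On sequences with $d_\eta\equiv0$, identity (4) gives

$$\Psi_h^0=\Gamma_h(\delta,u_\eta)+\nu h|u_\eta|^2-\nu\sum_{t=0}^{h-1}\big(\zeta_t-\tfrac23\zeta_0\big)^2,\qquad\delta=\zeta_h-\zeta_0 .$$

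For small $\nu$, this is negative unless $\delta=0$, $u_\eta=0$ and $\zeta_t=\frac23\zeta_0$ for all $t<h$. The case $t=0$ forces $\zeta_0=0$, and then the whole sequence vanishes. This proves (c).

*Direct form.* Add a state $\iota$ of the same dimension as $\eta$. Let $u=(u_\zeta,u_\eta,u_\iota)$ and $Kx=(\zeta,\eta-\iota,\iota)$. With $v=\frac23u_\zeta+b^\top u_\eta$, let $M(a)$ be the model

$$\begin{aligned}\zeta^+&=a\zeta+(1-a)v,\\\eta^+&=\Theta\eta+(I-\Theta)(u_\iota+\tfrac12u_\eta),\\\iota^+&=\iota+c(\zeta^+-\zeta)-\nu^2(u_\iota-cu_\zeta).\end{aligned}$$

Put $\omega=\iota-c\zeta$. In closed loop, $\omega(t+1)=\omega(t)-\nu^2\omega(t_l)$. Thus $\omega=0$ is invariant, and on this subspace the loop is that of the swapped plant.

Let $M_0=M(0)$. If $B_0u=0$, then $v=0$, $u_\iota=cu_\zeta$ and $u_\eta=-2cu_\zeta$. This gives $v=-\frac13u_\zeta$, so $B_0$ is invertible.

Define $\hat c=(0,0,c)$ and $g=(1,0,c)$. Define $r$ and $\tilde r$ by $r^\top z=\zeta-v$ and $\tilde r^\top z=\zeta-v-\nu^2u_\zeta$. Then $M(a)=M_0+a\,gr^\top$, and $M_0+\hat c\tilde r^\top$ does not depend on $f$. Set

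$$z^\top\Xi z=(\zeta-v)^2+\nu^2u_\zeta^2+\nu'|z|^2,\qquad\gamma=\tilde r^\top\Xi^{-1}\tilde r=\max_{z\ne0}\frac{(\tilde r^\top z)^2}{z^\top\Xi z}.$$

Neither depends on $f$. As $\nu'\downarrow0$ we have $\gamma\uparrow1+\nu^2$, so we may assume $1\le\gamma\le1+\nu$. Put

$$R_d=gg^\top+(\gamma-1)\hat c\hat c^\top+\operatorname{diag}(-\nu,\nu'I,\nu I).$$

In both $R_d$ and $M_0\Xi^{-1}M_0^\top$, the part that is quadratic in $c$ equals $\gamma\hat c\hat c^\top$. By (8), this proves (a).

For $e_1=g-\hat c$ we have $\frac12gg^\top-\hat c\hat c^\top\preceq e_1e_1^\top\preceq2gg^\top+2\hat c\hat c^\top$. With $|c|^2\le\frac15$, this gives

$$(1-2\nu)gg^\top+\operatorname{diag}(0,\nu'I,\tfrac\nu2I)\preceq R_d\preceq(1-\tfrac\nu2)gg^\top+\operatorname{diag}(0,\nu'I,2\nu I).\tag{9}$$

The lower bound shows that $R_d\succ0$. Since $r^\top\Xi^{-1}r\le1$, it also shows that $M(-1+\alpha)$ is consistent. Lemma 3(i) gives (b).

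Inverting the upper bound in (9) yields

$$d^\top R_d^{-1}d\ge(1+\tfrac\nu2)d_\zeta^2+\frac{|d_\eta|^2}{\nu'}+\frac{|d_\iota-cd_\zeta|^2}{2\nu}.$$

We may therefore take

$$q_0=(\zeta-v)^2-(1+\tfrac\nu2)(\zeta^+-v)^2+\nu^2u_\zeta^2-\frac{|\omega^+-\omega+\nu^2(u_\iota-cu_\zeta)|^2}{2\nu}.$$

Use $V(x)=\frac13\zeta^2+|\eta-\iota|^2_{\Lambda^{-1}}+\frac\nu2|\omega|^2$, and write $\hat\delta=\omega_h-\omega_0$. On sequences with $u=Kx_0$ and $d_\eta\equiv0$, we have $u_\iota-cu_\zeta=\omega_0$ and $\eta_h-\iota_h=Gu_\eta-c\delta-\hat\delta$. The term $\nu\omega_0^\top\hat\delta$ from $V$ cancels the cross term in the sum of the last squares of $q_0$. With $\Gamma_h$ taken for the swapped plant, we obtain

$$\begin{aligned}\Psi_h^0={}&\Gamma_h(\delta,u_\eta)-2\hat\delta^\top\Lambda^{-1}(Gu_\eta-c\delta)+|\hat\delta|^2_{\Lambda^{-1}}+\tfrac\nu2|\hat\delta|^2\\&+h\nu^2\zeta_0^2-\frac\nu2\sum_{t=1}^h(\zeta_t-v)^2-\frac1{2\nu}\sum_{t<h}|\omega_{t+1}-\omega_t|^2-\frac{h\nu^3}2|\omega_0|^2 .\end{aligned}$$

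By Lemma 2(i), the first line is at most $-\sigma(\delta^2+|u_\eta|^2)+C|\hat\delta|^2$, with $\sigma,C>0$ independent of $\nu$. Furthermore,

$$|\hat\delta|^2\le h\sum_{t<h}|\omega_{t+1}-\omega_t|^2,\qquad\zeta_0=3\big((\zeta_h-v)-\delta+b^\top u_\eta\big).$$

For small $\nu$, half of the negative terms thus absorb $C|\hat\delta|^2+h\nu^2\zeta_0^2$. Hence $\Psi_h^0<0$ unless $\delta=0$, $u_\eta=0$, $\omega\equiv0$ and $\zeta_t=v$ for $t\ge1$. These conditions force $\zeta_0=v=0$, so the sequence vanishes. This proves (c). ∎

### D. Proof of Lemma 5

As in [14], we test (6) against a signed density that is nonnegative on certain squares. The exponent $k$ comes from the count of exceptional assignments in Step 3.

*Step 1: a parity contradiction.* For $i\in[k]$, let $\mathcal G_i$ be the group of sign vectors $(y_{i,T})_{T\ni i}$ with product $1$. Put $\mathcal G=\prod_i\mathcal G_i$ and $w_T(y)=\prod_{i\in T}y_{i,T}$. Then $\prod_Tw_T=1$. Fix signs $\sigma_T$ with product $-1$, and put

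$$\Phi_T=\tfrac12(1-\sigma_Tw_T),\qquad\Phi=\sum_T\Phi_T .$$

Each $\Phi_T$ takes values in $\{0,1\}$, and $\Phi\ge1$ on $\mathcal G$.

The *support* of a character of $\mathcal G$ is the set of $i$ at which its factor is nontrivial. For $E\subseteq\mathcal T$, write $w_E=\prod_{T\in E}w_T$ and $\sigma_E=\prod_{T\in E}\sigma_T$. The factor of $w_E$ at $i$ is trivial exactly when $E$ contains all or none of the triples through $i$. Any two indices lie in a common triple, so $w_E=1$ exactly when $E=\emptyset$ or $E=\mathcal T$.

Call $E$ *partial* if some index lies in none of its triples. The symmetric difference of three partial sets is never $\mathcal T$, because a triple containing the omitted indices belongs to none of them. In particular, distinct partial sets give distinct characters. Define

$$D=\sum_{E\text{ partial}}\sigma_Ew_E .$$

The empty set is partial, and so are all singletons because $k\ge4$. Hence

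$$\mathbb E D=1,\qquad\mathbb E[D\Phi]=0.\tag{10}$$

Let $\mathcal C$ be a set of characters such that no two of their supports, equal or not, cover $[k]$. We claim that

$$\mathbb E[D\varphi^2]\ge0\qquad\text{for all }\varphi\in\operatorname{span}\mathcal C.\tag{11}$$

The matrix $(\mathbb E[D\chi\chi'])_{\chi,\chi'\in\mathcal C}$ is block diagonal with respect to the cosets of the subgroup $\{w_E\}$. Within a coset, $\chi\chi'=w_E$ has a trivial factor. After complementing $E$ if necessary, we may take $E=E(\chi,\chi')$ partial, and the matrix entry is $\sigma_E$.

Fix $\chi_0\in\mathcal C$ in the coset. The symmetric difference of $E(\chi,\chi')$, $E(\chi,\chi_0)$ and $E(\chi',\chi_0)$ has trivial character and is not $\mathcal T$, so it is empty. The entry therefore equals $\sigma_{E(\chi,\chi_0)}\sigma_{E(\chi',\chi_0)}$. Each block is positive semidefinite, which proves (11).

*Step 2: the family.* Let $\tau=(\tau_i(a))_{i\in[k],a\in[N]}$ range over the group $\prod_i\mathcal G_i^N$. Write $\tau[s]=(\tau_i(s_i))_i\in\mathcal G$, and put $\phi^\tau_T(s_T)=\Phi_T(\tau[s])$. These constraint systems are unsatisfiable.

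The *degree* of a character of $\tau$ is the number of cells $(i,a)$ at which its factor is nontrivial. A matrix function of $\tau$ has degree at most $\ell$ if only characters of degree at most $\ell$ occur in it.

Put $B=\max|D|$ and $\beta=1/(8B|\mathcal T|)$. These depend only on $k$. Let $p$ be the least positive integer with

$$(1+2\beta)^{2p+1}>2N^k(1+\beta)^{2p+1}.\tag{12}$$

Set $\ell=kp=O(\log N)$ and $\theta=\beta^2/(4(1+\ell)^k)$. It suffices to derive a contradiction from

$$\sum_jd_j^2\le\tfrac12\,4^{-k}\theta^2N^k.\tag{13}$$

Restrict each block to the range of $\sum_s\mathsf P_j(s)$, and apply inverse congruences to the two factors. We may then assume $\sum_s\mathsf P_j(s)=I$. Let $\mathsf P(s)$ and $\mathsf Q(\tau)$ be the block diagonal matrices formed from the factors. Their order is $r\le N^k$. Summing (6) over $s$ gives

$$\operatorname{tr}\mathsf Q(\tau)\le|\mathcal T|N^k.\tag{14}$$

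*Step 3: exceptional assignments.* A *pattern* is a pair $(I,a)$ with $I\subseteq[k]$ and $a\in[N]^I$. It is *heavy* for block $j$ if

$$\sum_{s:\,s_I=a}\operatorname{tr}\mathsf P_j(s)\ge\theta .$$

Block $j$ has at most $2^kd_j/\theta$ heavy patterns. Call $s$ *exceptional* if, for some block, it extends two heavy patterns whose index sets cover $[k]$. Two such patterns determine $s$. By (13), the number of exceptional assignments is at most $\sum_j(2^kd_j/\theta)^2\le N^k/2$.

Let $\Omega$ be the set of the other assignments, and define

$$\mathsf F(\tau)=\frac1B\sum_{s\in\Omega}D(\tau[s])\,\mathsf P(s).$$

This function has degree at most $k$, and $-I\preceq\mathsf F\preceq I$. By (6) and (10),

$$\mathbb E\operatorname{tr}(\mathsf F\mathsf Q)=-\frac{|\Omega|}{2B}\le-\frac{N^k}{4B}.$$

Put $\lambda(\tau)=\max\{0,-\lambda_{\min}(\mathsf F(\tau))\}$. Since $\operatorname{tr}(\mathsf F\mathsf Q)\ge-\lambda\operatorname{tr}\mathsf Q$, inequality (14) gives

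$$\mathbb E\lambda\ge2\beta.\tag{15}$$

*Step 4: functions of low degree.* Write $\|C\|^2=\mathbb E\|C(\tau)\|_F^2$. We claim that every block diagonal $C(\tau)$ of degree at most $\ell$ satisfies

$$\mathbb E\operatorname{tr}(C^\top\mathsf FC)\ge-\beta\|C\|^2.\tag{16}$$

It suffices to treat one block, whose index we drop. Expand $C=\sum_\chi\hat C_\chi\chi$. For $s\in\Omega$, let $I(\chi,s)$ be the set of $i$ for which $\chi$ is nontrivial at the cell $(i,s_i)$. Split $C=C_s'+C_s''$, where $C_s'$ collects the characters for which the restriction of $s$ to $I(\chi,s)$ is a heavy pattern. Put $S_s=\mathsf P(s)^{1/2}$.

Fix all cells of $\tau$ outside $\tau[s]$. Since $s$ is not exceptional, (11) applies to each entry of $S_sC_s'$. Hence $\mathbb E[D(\tau[s])\|S_sC_s'\|_F^2]\ge0$. Parseval's identity gives $\|S_sC_s'\|\le\|S_sC\|$. Subtracting the nonnegative term, we find

$$\frac1B\,\mathbb E\big[D(\tau[s])\|S_sC\|_F^2\big]\ge-\|S_sC_s''\|\,\|S_s(C+C_s')\|\ge-2\|S_sC_s''\|\,\|S_sC\|.\tag{17}$$

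For a fixed character $\chi$ of degree at most $\ell$, at most $(1+\ell)^k$ patterns use only cells at which $\chi$ is nontrivial. If $\chi$ occurs in $C_s''$, then $s$ extends one of these patterns that is not heavy. The sum of $\operatorname{tr}\mathsf P(s)$ over such $s$ is therefore at most $\theta(1+\ell)^k=\beta^2/4$.

Using $\|S_s\hat C_\chi\|_F^2\le\operatorname{tr}\mathsf P(s)\,\|\hat C_\chi\|_F^2$, Parseval's identity and $\sum_s\mathsf P(s)=I$, we obtain

$$\sum_{s\in\Omega}\|S_sC_s''\|^2\le\frac{\beta^2}4\|C\|^2,\qquad\sum_{s\in\Omega}\|S_sC\|^2\le\|C\|^2 .$$

Summing (17) and applying the Cauchy–Schwarz inequality proves (16).

*Step 5: the contradiction.* Put $Y=I-\mathsf F\succeq0$ and $m_j=\mathbb E\operatorname{tr}Y^j$. The function $C=Y^p$ has degree at most $\ell$. By (16) and Hölder's inequality,

$$m_{2p+1}\le(1+\beta)\,m_{2p}\le(1+\beta)\,r^{1/(2p+1)}\,m_{2p+1}^{2p/(2p+1)}.$$

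Thus $m_{2p+1}\le N^k(1+\beta)^{2p+1}$. Pointwise, $(1+\lambda)^{2p+1}\le1+\operatorname{tr}Y^{2p+1}$. Jensen's inequality and (15) now give

$$(1+2\beta)^{2p+1}\le1+m_{2p+1}\le2N^k(1+\beta)^{2p+1},$$

which contradicts (12). ∎
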